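# How Calibrated Is Calibrated Enough? Sharp Guarantees for Every Ranking Metric with Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When test labels are missing, imputing them from a probability model gives a predictive distribution for any classifier metric. We determine how accurate that model must be. We treat at once all *ranking metrics*, a class containing precision, recall, $F_1$, ROC-AUC, average precision and NDCG, with no smoothness required. Up to universal constants, the root-mean-square of the largest Kolmogorov–Smirnov error over this class equals an explicit multiscale calibration error, capped at one. This holds for every sample size, data distribution and missingness mechanism, and for every order-preserving calibrator. We then find the exact label complexity. Suppose $u$ labels are missing completely at random and the calibration curve is monotone. Error $\varepsilon$ then requires $\Theta(u\log(2u)/\varepsilon^2+u/\varepsilon^3)$ observed labels, and isotonic calibration attains this.

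## 1 INTRODUCTION

Classifiers are often evaluated before all test labels have arrived. Dervovic and Cashmore (2025) proposed Performance Estimation by Multiple Imputation (PEMI) for this situation. It draws each missing label from a calibrated probability and reports the resulting distribution of the metric. They gave Gaussian approximations for four confusion-matrix metrics and left guarantees for rank-based metrics to future work.

Their main conclusion is that the method succeeds when the imputation model is well calibrated. This leaves open which notion of calibration is needed, how small its error must be, and how much data that takes. Their robustness theorem averages over the calibrator's noise, so it does not control the error of the calibrator actually in hand.

This work answers these three questions for all ranking metrics together.

Theorem 2 gives matching upper and lower bounds on the error of PEMI for each individual distribution and imputation model. Two quantities matter: cumulative miscalibration and squared error, both measured on a dyadic sequence of score tails. The theorem also shows that no ranking metric, however irregular, is harder than a weighted sum of labels.

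Theorem 5 shows that imputing from isotonic regression is minimax rate optimal among all methods. With $u$ missing and $m$ observed labels, the worst-case error can vanish if and only if $m/(u\log 2u)\to\infty$.

**Related Work.** Kivimäki et al. (2025) derive predictive distributions for confusion-matrix metrics under perfect calibration. Claesen et al. (2015) bound performance curves from positive and unlabelled data. Prediction-powered methods give asymptotic intervals for one population quantity at a time (Zou et al., 2026; van der Laan and van der Laan, 2026).

The closest calibration notion is the cutoff calibration error of Rossellini et al. (2025). They show that it controls the expected loss of threshold decisions and that isotonic regression makes it $O_P(m^{-1/2})$. Our first quantity is a localised version of it. Our second contains the grouping loss of Kull and Flach (2015). Recent results on measuring and attaining calibration include Chatterjee and Barber (2026) and Rossellini et al. (2026). None of these works concerns the law of a statistic of the whole test set.

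The only earlier bound we know that covers all ranking metrics is the total variation distance between Bernoulli products, now characterised up to constants (Smirnov, 2026; see also Avital et al., 2026). It allows no cancellation between errors. With the $m^{-1/3}$ rate of isotonic regression (Zhang, 2002), it requires $m\gg u^{3/2}$.

## 2 PROBLEM SETUP

The test points $\langle X_i,Y_i,M_i\rangle$, $i\le n$, are iid. Labels are binary, and $M_i=1$ means that $Y_i$ is missing. The dependence of $M$ on $\langle X,Y\rangle$ is arbitrary.

Let $T=T(X)$ be the *position* of a point: the quantile of its classifier score, counted from the top. Ties are broken by an independent random variable included in $X$, so $T$ is uniform on $[0,1]$.

Given the observed data, the missing labels are independent Bernoulli variables with parameters $p(X_i)$, where
$$p(x)=\mathbb P[Y=1\mid X=x,\,M=1].$$
PEMI draws them with parameters $q(X_i)$ instead, for a fixed imputation model $q$. We study the exact imputed law, without Monte Carlo or Gaussian approximation.

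**Ranking Metrics.** Fix the observed data and list the missing labels $y$ in order of increasing position. A real function $Q(y)$ is a *ranking metric* if
$$Q(y+e_h)\ge Q(y+e_i)\quad\text{whenever } h<i \text{ and } y_h=y_i=0. \tag{1}$$
In words, moving a positive label up the ranking never hurts. This is the transposition order of Hollander et al. (1977).

Such a move preserves the class totals and does not reduce the true positives at any threshold. Hence (1) holds for precision, recall, accuracy, $F_1$, $F_1$ at its best threshold, full and partial ROC-AUC, average precision, reciprocal rank and NDCG. The function $Q$ may depend arbitrarily on the observed data and on the number of positives.

**Error of an Imputation.** Let $F_Q$ be the true cdf of $Q$ given the observed data, and let $\widehat F_Q$ be the imputed cdf. We study
$$\mathsf d=\sup_{Q}\ \mathrm d_{\mathsf{KS}}(\widehat F_Q,F_Q),$$
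where the supremum is over ranking metrics and $\mathrm d_{\mathsf{KS}}$ is the supremum distance between cdfs.

Dervovic and Cashmore assess predictive distributions by the Probability Integral Transform (PIT). With $\zeta$ an independent uniform variable, the randomised PIT of the true value of $Q$ is $U_Q=(1-\zeta)\widehat F_Q(Q-)+\zeta\widehat F_Q(Q)$. Their criterion, taken over all ranking metrics, is equivalent to ours.

**Proposition 1.** *For any imputation law, independent across points or not,*
$$\tfrac14\,\mathbb E\mathsf d\ \le\ \sup_Q \mathrm d_{W_1}(U_Q,\mathcal U[0,1])\ \le\ \sup_Q \mathrm d_{\mathsf{KS}}(U_Q,\mathcal U[0,1])\ \le\ \mathbb E\mathsf d,$$
*where $Q$ ranges over rules that select a ranking metric from the observed data.*

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. All proofs are in the Appendix.

## 3 THE CALIBRATION THAT IMPUTATION NEEDS

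Put $\xi=M(p(X)-q(X))$ and $v=Mq(X)(1-q(X))$. For an interval $I$ of positions, define
$$V(I)=n\,\mathbb E[v;\,T\in I],\qquad \Delta(I)=n\sup_{I'\subseteq I}\big|\mathbb E[\xi;\,T\in I']\big|,\qquad G(I)=n\,\mathbb E[\xi^2;\,T\in I],$$
where $I'$ ranges over intervals. These are the imputation variance, cumulative miscalibration and squared error in $I$.

For $j\ge0$, let $H_j^+$ be the longest interval $[0,t]$ with $V\le 2^j$. Let $H_j^-$ be the longest interval $[t,1]$ with $V\le2^j$. The *multiscale calibration error* $\mathcal C$ is defined by
$$\boxed{\ \mathcal C^2=\sum_{j\ge0}\sum_{\pm}2^{-j}\Big(\Delta(H_j^\pm)^2+G(H_j^\pm)\Big).\ }$$

Our only assumption is that the imputation model never confidently contradicts the ranking.

**(A)** There is $\tau\in[0,1]$ such that $q\ge\frac14$ when $T<\tau$, and $q\le\frac34$ when $T>\tau$.

Every nondecreasing function of the score satisfies (A). This includes every constant and every order-preserving calibrator. Nothing is assumed about $p$.

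**Theorem 2 (Characterisation).** *Under (A), for every $n$ and every law of $\langle X,Y,M\rangle$,*
$$\big(\mathbb E\,\mathsf d^2\big)^{1/2}\asymp\min\{1,\mathcal C\}.$$
*If $|\xi|\le\beta$ with $\beta>0$, then also*
$$\mathbb E\,\mathsf d\gtrsim \min\{1,\mathcal C\}\,\frac{\mathcal C^2}{(\mathcal C+\beta)^2}.\tag{2}$$
*Both lower bounds still hold when $Q$ is restricted to sums $\sum_i w_iy_i$ with nonincreasing weights.*

Since $\mathsf d$ is symmetric in $p$ and $q$, the theorem also applies with their roles exchanged.

To interpret $\mathcal C$, suppose $V([0,1])\asymp n$ and consider the scale $2^j\asymp n$. Its contribution to $\mathcal C^2$ is of order
$$n\,(\text{cutoff calibration error})^2+(\text{mean squared error}).$$
A total variation bound would multiply the second term by $n$ as well.

**Consequences.** Write $V_*=V([0,1])$.

**Corollary 3.**

1. *(Noise.) Suppose one of $p,q$ is a nondecreasing function $\eta$ of the score. Suppose that, given $T$ and $M=1$, the other has mean $\eta$ and variance $\sigma^2\eta(1-\eta)$. If $V_*\ge1$, computed from $\eta$, then $\mathbb E\mathsf d^2\asymp\min\{1,\sigma^2\log(2V_*)\}$.*
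2. *(Binning.) Let $M\equiv1$ and $p=\frac34-\frac T2$. Let $q$ be the average of $p$ on each of $b\le n$ equal bins. Then $\mathbb E\mathsf d^2\asymp\min\{1,\ n/b^3+\log(2n)/b^2\}$.*
3. *(Missing not at random.) Suppose missingness depends only on the label, with $\mathbb P[M=1\mid Y=1]=e^\gamma\,\mathbb P[M=1\mid Y=0]$ and $|\gamma|\le1$. Suppose $q=\mathbb P[Y=1\mid X]$ satisfies (A) and $V_*\ge1$. Then $\mathbb E\mathsf d^2\asymp\min\{1,\gamma^2V_*\}$.*

Part 1 is a sharp robustness theorem for the realised calibrator, under Beta noise for example. In part 2 the model is perfectly calibrated, yet the error vanishes only when $b\gg n^{1/3}$. Part 3 shows that even the exact population model tolerates label-dependent missingness only at strength $o(V_*^{-1/2})$.

**Remark 4.** Assumption (A) cannot be dropped. Let $M\equiv1$ and $\delta=n^{-1/2}$. Let $(q,p)$ equal $(\delta,2\delta)$ or $(1-\delta,1-2\delta)$, according to a fair coin in $X$ that is independent of $T$. Then $\Delta=0$ and $\mathcal C^2\lesssim\delta\log n\to0$. However, the number of positives is asymptotically normal under both laws, with variance ratio tending to 2. So $\mathsf d$ stays bounded away from zero.

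## 4 THE NUMBER OF LABELS THAT IMPUTATION NEEDS

We now learn the imputation model, in the usual setting for post-hoc calibration. Only the score is retained, so $X=T$. The curve $\eta(t)=\mathbb P[Y=1\mid T=t]$ is unknown and nonincreasing. It may jump, and it may equal 0 or 1.

There are $m$ labelled and $u$ unlabelled iid points. This is the missing-completely-at-random model, conditioned on the mask. A *method* maps the observed data to a cdf $\widehat F_Q$ for each ranking metric. It need not work by imputation.

*Isotonic PEMI* fits a nonincreasing $\widehat\eta$ to the labelled points by least squares (Zadrozny and Elkan, 2002). It extends the fit to any nonincreasing function $[0,1]\to[0,1]$ and runs PEMI with $q=\widehat\eta$. It has no tuning parameters.

**Theorem 5 (Label Complexity).** *For all $m,u\ge1$,*
$$\inf_{\text{methods}}\ \sup_{\eta}\ \mathbb E\,\mathsf d\ \asymp\ \min\left\{1,\ \sqrt{\frac{u\log(2u)}{m}}+\Big(\frac um\Big)^{1/3}\right\}.$$
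*Isotonic PEMI attains this rate, even for $(\mathbb E\mathsf d^2)^{1/2}$.*

For $\varepsilon$ below a universal constant, error $\varepsilon$ therefore takes $\Theta(u\log(2u)/\varepsilon^2+u/\varepsilon^3)$ labels. If all labels come from a test set of size $n\to\infty$, the minimax error vanishes exactly when the missing fraction is $o(1/\log n)$.

By Proposition 1, the same rate governs the worst PIT error of imputation schemes, including Bayesian ones. The lower bound concerns all ranking metrics at once. It does not rule out valid intervals for a single prespecified metric at larger missing fractions.

## 5 CONCLUSION

One explicit quantity determines whether imputation gives correct predictive distributions for all ranking metrics. Isotonic calibration controls the resulting error with the fewest possible labels, up to constants. Three questions remain:

- What are the best constants in Theorem 2?
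- What replaces $\mathcal C$ for multi-class or graded labels?
- Is there an analogue of Theorem 5 without monotonicity, if one conditions only on the calibrated outputs?

## A Proofs and Ancillary Results

*Reflection* means reversing the order of positions and complementing all labels and probabilities. It preserves (1), and it preserves the monotonicity of $\eta$.

### A.1 Two Standard Estimates

**Lemma 6.** *Let $(T_i,z_i)$, $i\le n$, be iid, with $T_i$ uniform and $|z_i|\le\beta$. Put $g=n\mathbb Ez_1^2$ and $\delta=n\sup_I|\mathbb E[z_1;T_1\in I]|$. Let $O=\sup_I|\sum_{T_i\in I}z_i|$, the supremum being over intervals, and let $O^\circ$ be the same supremum with each sum centred. Then*
$$\mathbb E(O^\circ)^{2k}\lesssim g^k+\beta^{2k-2}g\quad(k=1,2,4),\qquad \mathbb EO^2\asymp\delta^2+g.$$

*Proof.* Symmetrise with random signs and condition on the data. Each interval sum is a difference of two partial sums. The inequalities of Doob and Khintchine therefore give $\mathbb E(O^\circ)^{2k}\lesssim\mathbb E(\sum z_i^2)^k$. Expanding the power gives the first claim.

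For the second, $O\le\delta+O^\circ$ gives the upper bound. For the lower bound, $\mathbb EO^2\ge\delta^2$ by Jensen's inequality, and $\mathbb EO^2\ge\mathbb E(\sum z_i)^2\ge g$. ∎

**Lemma 7.** *If $W$ is a sum of independent $[0,1]$-valued variables and $\mathbb EW=\mu$, then $\mathbb E(1+W)^{-k}\lesssim(1+\mu)^{-k}$ for $k=1,2,4$.*

*Proof.* Chernoff's bound gives $\mathbb P[W\le\mu/2]\le e^{-\mu/8}$. ∎

### A.2 A Derivative Bound for Ranking Metrics

In this subsection $Y_1,\dots,Y_u$ are independent Bernoulli variables with arbitrary parameters $\pi_i$. Write $\partial_if=f|_{y_i=1}-f|_{y_i=0}$. For a set $A$ of indices, put
$$W_A=\sum_{h\in A}\pi_h(1-Y_h),\qquad \mu_A=\mathbb EW_A=\sum_{h\in A}\pi_h(1-\pi_h),\qquad a_A=\frac{\sum_{h\in A}\pi_h(1-Y_h)\,\partial_hf}{1+W_A}.$$

The next lemma is a discrete integration by parts (see Privault, 2008).

**Lemma 8.** *There is a function $Z_A$ of $(Y_h)_{h\in A}$ with $\mathbb EZ_A=0$ and $\mathbb EZ_A^2\lesssim(1+\mu_A)^{-1}$ such that, for every $f$,*
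$$\mathbb E[a_A\mid Y_{A^c}]=\mathbb E[fZ_A\mid Y_{A^c}].$$

*Proof.* Let $g_h$ be $(1+W_A)^{-1}$ evaluated at $Y_h=0$, and set $Z_A=\sum_{h\in A}(Y_h-\pi_h)g_h$. Write $s_h=\pi_h(1-\pi_h)$.

Since $g_h$ does not depend on $Y_h$, we have $\mathbb EZ_A=0$. Averaging over $Y_h$ turns both $(Y_h-\pi_h)g_hf$ and $\pi_h(1-Y_h)\partial_hf/(1+W_A)$ into $s_hg_h\partial_hf$. This proves the identity.

Averaging each term of $Z_A^2$ over $Y_h$ and $Y_l$ gives
$$\mathbb EZ_A^2=\sum_hs_h\,\mathbb Eg_h^2+\sum_{h\ne l}s_hs_l\,\mathbb E[\partial_lg_h\,\partial_hg_l].$$
Here $g_h\le(1+W_A)^{-1}$ and $|\partial_lg_h|\le2(1+W_A)^{-2}$. Lemma 7 finishes the proof. ∎

Partition the indices into consecutive, possibly empty, blocks in the order
$$B_0^+,B_1^+,\dots,B_J^+,B_J^-,\dots,B_1^-,B_0^-.$$
The blocks $B_j^\pm$ form *level* $j$. Set $B_{-1}^\pm=\emptyset$ and $\mu_j=\min_\pm\mu_{B_{j-1}^\pm}$. For $x\in\mathbb R^u$, put
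$$E_j^2=\sum_\pm\Big(\max_{\text{intervals }I\subseteq B_j^\pm}\Big|\sum_{i\in I}x_i\Big|^2+\sum_{i\in B_j^\pm}x_i^2\Big).$$

**Lemma 9.** *Suppose $x_i=0$ whenever $\pi_i>1-\kappa$, where $0<\kappa\le1$. Then every $\{0,1\}$-valued ranking metric $f$ satisfies*
$$\Big|\sum_ix_i\,\mathbb E\partial_if\Big|\lesssim\kappa^{-1/2}\left[\Big(\sum_j\frac{E_j^2}{1+\mu_j}\Big)^{1/2}+\sum_j\frac{E_j}{1+\mu_j}\right].$$

*Proof.* Put $\tilde x_i=x_i(1-Y_i)/(1-\pi_i)$, with $\tilde x_i=0$ if $x_i=0$. Since $\partial_if$ does not depend on $Y_i$,
$$\sum_ix_i\,\mathbb E\partial_if=\mathbb E\sum_i\tilde x_i\,\partial_if.$$
Only the zeros of $Y$ contribute on the right. By (1), $\partial_if(Y)$ is nonincreasing in $i$ along these zeros.

Fix a block $B$ of level $j$. Let $A^\pm=B_{j-1}^\pm$ and
$$\alpha^\pm=a_{A^\pm}\pm(1+W_{A^\pm})^{-1}.$$
Then $\alpha^+$ is a convex combination of $1$ and of values $\partial_hf$ at zeros preceding $B$. Likewise, $\alpha^-$ is a convex combination of $-1$ and of values at zeros following $B$. Hence $\alpha^-\le\partial_if\le\alpha^+$ at every zero $i\in B$.

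Let $N_B=\sum_{i\in B}\tilde x_i$. Let $N_B^*$ be the largest sum of $\tilde x_i$ over a prefix of $B$, allowing the empty prefix. The zeros with $\partial_if>t$ form an initial segment of the zeros, so
$$\sum_{i\in B}\tilde x_i\partial_if=\alpha^-N_B+\int_{\alpha^-}^{\alpha^+}\sum_{i\in B}\tilde x_i\mathbf 1\{\partial_if>t\}\,dt\ \le\ \alpha^+N_B^*+\alpha^-(N_B-N_B^*).\tag{3}$$
If $B$ contains no zero, every term in (3) vanishes.

The $\tilde x_i$ are independent, with means $x_i$ and variances at most $x_i^2/\kappa$. Doob's inequality gives $\|N_B\|_2+\|N_B^*\|_2\lesssim\kappa^{-1/2}E_j$.

Take expectations in (3) and sum over blocks. By independence and Lemma 7, the terms $\pm(1+W_{A^\pm})^{-1}$ contribute $\lesssim\kappa^{-1/2}\sum_jE_j/(1+\mu_j)$. By Lemma 8, the remaining terms equal $\mathbb E[f\sum_j\Gamma_j]$, where
$$\Gamma_j=\sum_{B\text{ of level }j}\Big(Z_{B_{j-1}^+}N_B^*+Z_{B_{j-1}^-}(N_B-N_B^*)\Big).$$
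The variable $\Gamma_j$ depends only on levels $j-1$ and $j$, and it has mean zero given all levels $\ge j$. The $\Gamma_j$ are therefore orthogonal. By independence, $\mathbb E\Gamma_j^2\lesssim\kappa^{-1}E_j^2/(1+\mu_j)$.

Cauchy–Schwarz now gives the required upper bound. Replacing $x$ by $-x$ gives the absolute value. ∎

### A.3 Proof of Theorem 2: Upper Bound

Put $r=q-\mathbf 1\{T<\tau\}$. By (A), $|r|\le\frac34$. Since $q(1-q)=|r|(1-|r|)$,
$$r^2\le3q(1-q).\tag{4}$$
As $\mathsf d\le1$, we may assume $\mathcal C\le1/25$.

*Blocks.* Let $J\ge0$ be least with $2^{J+1}\ge V_*$, and choose $t_*$ with $V([0,t_*])=V_*/2$. With $H_{-1}^\pm=\emptyset$, define for $0\le j\le J$
$$B_j^+=(H_j^+\setminus H_{j-1}^+)\cap[0,t_*],\qquad B_j^-=(H_j^-\setminus H_{j-1}^-)\cap(t_*,1].$$
These intervals partition $[0,1]$, and so they partition the missing points. For $j<J$ we have $2^{j-1}\le V(B_j^\pm)\le2^j$.

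*Interpolation.* Let $\pi=q+s(p-q)$ for $s\in[0,1)$. If $Q$ is a ranking metric, so is $f=\mathbf 1\{Q>t\}$. Differentiating in $s$ (the Margulis–Russo formula) gives
$$\mathsf d\le\int_0^1\max_f\Big|\sum_i\xi_i\,\mathbb E_\pi\partial_if\Big|\,ds.\tag{5}$$
Here $\mathbb E_\pi$ averages over the missing labels only, and $f$ ranges over $\{0,1\}$-valued ranking metrics.

We have $\pi(1-\pi)=q(1-q)+s(1-2q)(p-q)-s^2(p-q)^2$. Also $1-2q=\pm1-2r$, with a constant sign on each side of $\tau$. For $B=B_j^\pm$ with $j<J$, (4) and Cauchy–Schwarz give
$$n\,\mathbb E[M\pi(1-\pi);\,T\in B]\ge V(B)-2\Delta(B)-2\sqrt{3V(B)G(B)}-G(B)\ge2^{j-2}.\tag{6}$$
The last step uses $\Delta(B)^2+G(B)\le2^j\mathcal C^2$.

*Splitting.* Write $(\xi_i)$ as a sum of four vectors, according to the side of $\tau$ and the parity of the original, unsorted, sample index. Let $x$ be one of them. On the side $T>\tau$, Lemma 9 applies with $\kappa=(1-s)/4$. On the side $T<\tau$, it applies after reflection with the same $\kappa$.

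By Lemma 6,
$$\mathbb EE_j^2\lesssim\epsilon_j^2:=\sum_\pm\big(\Delta(H_j^\pm)^2+G(H_j^\pm)\big).$$
Let $\mu_j'\le\mu_j$ be computed only from sample points of the other parity. It is independent of $E_j$. If $J\ge1$ then $n>8$, so each parity class contains at least $n/3$ points. Hence (6) and Lemma 7 give $\mathbb E(1+\mu_j')^{-k}\lesssim2^{-jk}$ for $k=1,2$ and $1\le j\le J$. For $j=0$ this bound is trivial.

The $L^2$ norm of the integrand in (5) is therefore at most a constant times
$$(1-s)^{-1/2}\Big[\Big(\sum_j2^{-j}\epsilon_j^2\Big)^{1/2}+\sum_j2^{-j}\epsilon_j\Big]\lesssim(1-s)^{-1/2}\,\mathcal C.$$
Integrating over $s$ gives $\|\mathsf d\|_2\lesssim\mathcal C$. ∎

### A.4 Proof of Theorem 2: Lower Bounds

Assume $\mathcal C>0$. For $H=H_j^\pm$, put $\epsilon_H^2=\Delta(H)^2+G(H)$ and
$$O_H=\sup_{\text{intervals }I\subseteq H}\Big|\sum_{T_i\in I}\xi_i\Big|,\qquad \widehat V_H=\sum_{T_i\in H}v_i,\qquad \widehat G_H=\sum_{T_i\in H}\xi_i^2.$$
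Call the pair $(j,\pm)$ *good* if $\widehat V_H\le\lambda2^j$ and $\widehat G_H\le\lambda O_H^2$, where $\lambda$ is a large universal constant. Set
$$K^2=\sum_{(j,\pm)\text{ good}}2^{-j}O_{H_j^\pm}^2.$$

*Step 1: moments of $K$.* Lemma 6 gives $\mathbb EO_H^2\asymp\epsilon_H^2$. Deleting point $i$ changes $O_H$ by at most $|\xi_i|$ and leaves a variable independent of that point. Therefore
$$\mathbb E[O_H^2\widehat V_H]\lesssim V(H)\epsilon_H^2+G(H)\lesssim2^j\epsilon_H^2.$$
It follows that $\mathbb E[O_H^2;\widehat V_H>\lambda2^j]\lesssim\epsilon_H^2/\lambda$. Also $\mathbb E[O_H^2;\widehat G_H>\lambda O_H^2]\le G(H)/\lambda$. For large $\lambda$, the good event thus carries at least half of $\mathbb EO_H^2$.

Lemma 6 also gives $\|O_H^2\|_2\lesssim\epsilon_H^2+\beta\epsilon_H$. Summing over the tails, with Minkowski's inequality and Cauchy–Schwarz for the second bound,
$$\mathbb EK^2\asymp\mathcal C^2,\qquad \mathbb EK^4\lesssim\mathcal C^2(\mathcal C+\beta)^2.\tag{7}$$

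We show below that, for every realisation of the observed data,
$$\mathsf d\gtrsim\min\{1,K\}.\tag{8}$$
Granting this, Cauchy–Schwarz and (7) with $\beta=1$ give
$$\mathbb E\mathsf d^2\gtrsim\mathbb E\frac{K^2}{1+K^2}\ge\frac{(\mathbb EK^2)^2}{\mathbb EK^2+\mathbb EK^4}\gtrsim\min\{1,\mathcal C^2\}.$$
The Paley–Zygmund inequality for $K^2$ gives (2).

*Step 2: the metric.* Fix the data, with $K>0$. Each good $H$ contains a tail, at the same end of $[0,1]$, on which $|\sum\xi_i|\ge O_H/2$. Sort the good pairs into four classes, by end and by the sign of this sum. Keep the class that contributes most to $K^2$.

Index that class by $j$. Write $I_j$ for its chosen tails and $O_j$ for its values of $O_H$. Define
$$L^2=\sum_j2^{-j}O_j^2\ge K^2/4,\qquad c_j=2^{-j}O_j/L,\qquad w_i=\sum_jc_j\mathbf 1\{T_i\in I_j\}.$$
One of $\pm\sum_iw_iy_i$ has nonincreasing weights, and a change of sign does not affect KS distance.

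We have $\sum_j2^jc_j^2=1$ and $\sum_jc_jO_j=L$. Hence $0\le w_i\le\sqrt2$, and $b:=\sum_iw_i\xi_i$ satisfies $L/2\le|b|\le L$. Goodness gives
$$\sum_iw_i^2v_i\le\lambda\sum_{j,l}c_jc_l2^{\min(j,l)}\lesssim1,\qquad \sum_iw_i^2\xi_i^2\le\Big(\sum_jc_j\sqrt\lambda\,O_j\Big)^2\lesssim L^2.\tag{9}$$
The first bound uses that the matrix $(2^{-|j-l|/2})$ has bounded row sums.

*Step 3: characteristic functions.* We bound KS distance from below through characteristic functions, a standard device (Bobkov, 2016). Let $\chi_p,\chi_q$ be the characteristic functions of $R=\sum_iw_i(Y_i-q_i)$, summed over missing points, under the two laws. For $|\theta|\le1/8$,
$$\frac{\chi_p(\theta)}{\chi_q(\theta)}=\prod_i(1+\xi_ih_i),\qquad h_i=\frac{z_i}{1+q_iz_i},\qquad z_i=e^{\mathrm i\theta w_i}-1.$$
Since $|h_i|\le2|\theta|w_i<\frac12$, (9) shows that the product is the exponential of $\sum_i\xi_ih_i+O(\theta^2L^2)$.

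Replace $q_i$ by $\mathbf 1\{T_i<\tau\}$ in $h_i$. This changes $\sum_i\xi_ih_i$ by $O(\theta^2\sum_iw_i^2|\xi_ir_i|)$, which is $O(\theta^2L)$ by (4), (9) and Cauchy–Schwarz.

After the replacement, $h_i$ equals $e^{\mathrm i\theta w_i}-1$ on one side of $\tau$ and $1-e^{-\mathrm i\theta w_i}$ on the other. On either side it has the form $\mathrm i\theta w_i+\phi(w_i)$, with $\phi(0)=0$ and $|\phi'|\le\sqrt2\,\theta^2$ on $[0,\sqrt2]$.

The tails $I_j$ form a chain. So, apart from empty sets, the superlevel sets of $w$ are the $I_j$, each taken for a range of levels of length $c_j$. The part of $I_j$ on one side of $\tau$ is an interval. Hence
$$\Big|\sum_{\text{side}}\xi_i\phi(w_i)\Big|=\Big|\int_0^{\sqrt2}\phi'(t)\sum_{\text{side}}\xi_i\mathbf 1\{w_i>t\}\,dt\Big|\le\sqrt2\,\theta^2\sum_jc_jO_j=\sqrt2\,\theta^2L.$$

Altogether, $\chi_p/\chi_q=\exp\big(\mathrm i\theta b+O(\theta^2L(1+L))\big)$. By (9), $\chi_q=1+O(\theta^2)$. Let $\theta_0=c/(1+L)$ with $c\le1/8$. For $|\theta|\le\theta_0$ we obtain
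$$\operatorname{Im}(\chi_p-\chi_q)(\theta)=\theta b+O(\theta^2L(1+L)).$$

Fix a smooth probability density $\rho$ with compact support in $(0,1)$, and put $\psi(x)=\int\sin(\theta_0sx)\rho(s)\,ds$. This is a dilation of a fixed Schwartz function, so $\|\psi'\|_1$ is a universal constant. Integration by parts gives
$$\mathsf d\gtrsim|\mathbb E_p\psi(R)-\mathbb E_q\psi(R)|\ge\theta_0|b|\int s\rho(s)\,ds-O(c\,\theta_0L).$$
For a small universal $c$, the right side is $\gtrsim L/(1+L)$. This proves (8), using only a weighted sum. ∎

### A.5 Proofs of Proposition 1 and Corollary 3

*Proposition 1.* Condition on the data and fix $\alpha\in(0,1)$. Let $t=\min\{t':\widehat F_Q(t')>\alpha\}$, and write $\alpha=(1-a)\widehat F_Q(t-)+a\widehat F_Q(t)$. Then
$$\mathbb P[U_Q\le\alpha\mid\text{data}]=(1-a)F_Q(t-)+aF_Q(t),$$
which is within $\mathsf d$ of $\alpha$. This gives the last inequality. The middle one holds because both laws live on $[0,1]$.

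For a $\{0,1\}$-valued $f$, direct calculation shows that $\mathbb E[U_f\mid\text{data}]-\frac12$ is half the true mean of $f$ minus half its imputed mean. Write $\mathsf d=\max\{\mathsf d^+,\mathsf d^-\}$, where $\mathsf d^\pm\ge0$ are the largest differences of means of each sign. For one sign, $\mathbb E\mathsf d^\pm\ge\mathbb E\mathsf d/2$. Selecting a maximiser of that sign gives $|\mathbb EU_f-\frac12|\ge\mathbb E\mathsf d/4$, which bounds the $W_1$ distance from below. ∎

*Corollary 3.* In all cases $V(H_j^\pm)=\min\{2^j,V_*\}$.

1. Let $\eta$ play the role of $q$. Then $\Delta=0$ and $G=\sigma^2V$, so $\mathcal C^2=2\sigma^2\sum_j\min\{1,2^{-j}V_*\}$.
2. Here $n|H_j^\pm|\asymp\min\{2^j,n\}$, and $\xi$ is a sawtooth of period $1/b$ and amplitude $1/(4b)$. So $\Delta(H_j^\pm)\asymp\min\{2^j,n/b\}/b$ and $G(H_j^\pm)\asymp\min\{2^j,n\}/b^2$.
3. Bayes' rule gives $p-q=(e^\gamma-1)q(1-q)/(1+(e^\gamma-1)q)$. So $\Delta\asymp|\gamma|V$ and $G\lesssim\gamma^2V$.

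Sum over $j$ and apply Theorem 2. ∎

### A.6 Local Bounds for Isotonic Regression

For an interval $I$, let
$$V_m(I)=m\int_I\eta(1-\eta),\qquad \Delta_m(I)=m\sup_{I'\subseteq I}\Big|\int_{I'}(\widehat\eta-\eta)\Big|,\qquad G_m(I)=m\int_I(\widehat\eta-\eta)^2.$$
The first bound below is a local form of Marshall's (1970) lemma. It involves only the label variance inside $I$.

**Lemma 10.** *With $\Lambda=1+V_m(I)$, we have $\mathbb E\Delta_m(I)^2\lesssim\Lambda$ and $\mathbb EG_m(I)\lesssim\Lambda^{1/3}$.*

*Proof. Step 1: sums over labelled points.* Let $F=\sup_{I'\subseteq I}|\sum_{T_i\in I'}(\widehat\eta-\eta)(T_i)|$. We show that $\mathbb EF^2\lesssim\Lambda$.

Condition on the positions and sort them. Let $(k_0,k_1]$ be the indices lying in $I$. Write
$$S(a,b]=\sum_{a<i\le b}(Y_i-\eta_i),\qquad \nu(a,b]=\sum_{a<i\le b}\eta_i(1-\eta_i).$$
The partial sums of $\widehat\eta$ dominate those of $Y$, with equality at the ends of its constant blocks (Robertson et al., 1988, Chapter 1).

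Take $k_0\le k<l\le k_1$. Let $(a_0,b]$ be the block containing $l$, and let $a=\max\{a_0,k\}$. The property just quoted gives
$$\sum_{(k,a]}\widehat\eta_i\le\sum_{(k,a]}Y_i,\qquad (b-a)\widehat\eta_l\le\sum_{(a,b]}Y_i.$$
Let $\theta=\sum_{(a,l]}(1-\eta_i)\big/\sum_{(a,b]}(1-\eta_i)$, with $0/0=0$. Since $\eta_i$ is nonincreasing, $\theta\le(l-a)/(b-a)$ and $\theta\,\nu(a,b]\le\nu(a,l]$. The first of these gives
$$\sum_{(a,l]}(1-\widehat\eta_i)\ge\theta\sum_{(a,b]}(1-Y_i)=\sum_{(a,l]}(1-\eta_i)-\theta S(a,b].$$
Hence $\sum_{(k,l]}(\widehat\eta_i-\eta_i)\le S(k,a]+\theta S(a,b]$. With $s=1+\nu(k_0,k_1]$, this is at most
$$2\max_{k_0\le i\le i'\le k_1}|S(i,i']|+\max_{b>k_1}\ \min\Big\{1,\frac{s}{\nu(k_1,b]}\Big\}\,|S(k_1,b]|.$$
By Doob's inequality, the first term has $L^2$ norm $\lesssim\sqrt s$. For the second, group $b$ by the least $j\ge0$ with $\nu(k_1,b]\le2^js$. Its norm is then $\lesssim\sum_j2^{-j}\sqrt{2^js}\lesssim\sqrt s$.

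Reflection handles the opposite sign. Since $\mathbb Es=\Lambda$, the claim follows.

*Step 2: from sums to integrals.* Split $I$ where $\eta$ crosses $\frac12$, and reflect if necessary. We may then assume $\eta\le\frac12$ on $I$, so that $m\int_I\eta\le2\Lambda$.

Let $t_0$ be the left endpoint of $I$. Let $\omega(x)$ be the supremum of $\big|\#\{i:T_i\in I'\}-m|I'|\big|$ over intervals $I'\subseteq[t_0,t_0+x/m]\cap[0,1]$. Lemma 6 gives $\|\omega(x)\|_8\lesssim\sqrt x$ for $x\ge1$. Summing over dyadic values of $x$ shows that
$$\Xi=\sup_{x\ge\Lambda}\Lambda^{1/4}x^{-3/4}\omega(x)\quad\text{satisfies}\quad\|\Xi\|_8\lesssim1.$$

Let $h$ be $\eta$ or $\widehat\eta$. In both cases $m\int_Ih\le P:=2\Lambda+\Delta_m(I)$. So $\{h>a\}\cap I$ is an interval starting at $t_0$, of length at most $P/(ma)$. For every interval $I'\subseteq I$,
$$\Big|\sum_{T_i\in I'}h(T_i)-m\int_{I'}h\Big|\le\int_0^1\omega(P/a)\,da\le4\,\Xi\Lambda^{-1/4}P^{3/4}.$$
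By Young's inequality, with $C$ universal,
$$\Delta_m(I)\le F+8\,\Xi\Lambda^{-1/4}P^{3/4}\le F+C\,\Xi\sqrt\Lambda+C\,\Xi^4+\tfrac12\Delta_m(I).$$
This proves the first bound.

*Step 3: squared error.* Let $R$ and $\widehat R$ be the oscillations of $\eta$ and $\widehat\eta$ on $I$. For nonincreasing $h\ge0$, integration over superlevel sets gives $m|\int_I(\widehat\eta-\eta)h|\le\Delta_m(I)\sup_Ih$.

Apply this first to $\widehat\eta$ and $\eta$, and then to each minus its infimum on $I$. The two infima differ by at most $R+\widehat R+\Delta_m(I)/(m|I|)$. We obtain
$$G_m(I)\le2\Delta_m(I),\qquad G_m(I)\le2\Delta_m(I)(R+\widehat R)+\frac{\Delta_m(I)^2}{m|I|}.\tag{10}$$

If $V_m(I)\le1$, the first inequality suffices. Otherwise, cut $I$ into $k=\lceil V_m(I)^{1/3}\rceil$ consecutive intervals $I_l$ with equal $V_m$. Then $m|I_l|\ge V_m(I_l)\asymp k^2$, and $\Delta_l:=\Delta_m(I_l)$ has $L^2$ norm $\lesssim k$. The two end intervals contribute $\lesssim k$ to $\mathbb EG_m(I)$.

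For an inner interval, let $d_l$ be the average of $\eta$ on $I_{l-1}$ minus its average on $I_{l+1}$. Then $\sum_ld_l\le2$. By monotonicity, both oscillations on $I_l$ are $\lesssim d_l+(\Delta_{l-1}+\Delta_{l+1})/k^2$. So (10) gives $\mathbb EG_m(I_l)\lesssim kd_l+1$. Summing gives $\mathbb EG_m(I)\lesssim k\asymp\Lambda^{1/3}$. ∎

### A.7 Proof of Theorem 5

*Upper bound.* We may assume $u\le m$. Condition on the labelled sample. Apply Theorem 2 to the unlabelled points, with $n=u$, $M\equiv1$, and the roles exchanged: $q=\eta$ and $p=\widehat\eta$.

Assumption (A) holds because $\eta$ is monotone. The tails $H_j^\pm$ are deterministic, and $V_m(H_j^\pm)\le(m/u)\min\{2^j,u\}$. Since $\Delta=(u/m)\Delta_m$ and $G=(u/m)G_m$, Lemma 10 gives
$$\mathbb E\mathsf d^2\lesssim\sum_{j\ge0}2^{-j}\Big[\frac um\min\{2^j,u\}+\Big(\frac um\Big)^{2/3}2^{j/3}\Big]\lesssim\frac{u\log(2u)}m+\Big(\frac um\Big)^{2/3}.$$

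*Lower bound.* The unlabelled positions are independent of the labelled sample, and their law does not depend on $\eta$. Averaging $\sup_Q\mathrm d_{\mathsf{KS}}$ over these positions defines a pseudometric $D$ on families of cdfs indexed by positions and metrics. A method estimates the true family from the labelled sample, with risk $\mathbb ED=\mathbb E\mathsf d$.

We use a standard consequence of the Varshamov–Gilbert and Fano bounds (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). Suppose hypotheses are indexed by $\sigma\in\{0,1\}^k$ with $k\ge8$, and that:

- pairs at Hamming distance at least $k/8$ have $D\ge s$;
- all pairwise Kullback–Leibler divergences are at most $c_0k$, for a small universal $c_0$.

Then the minimax risk is $\gtrsim s$.

Both families below are nonincreasing with values in $[\frac12,\frac34]$. Their divergences are therefore $\lesssim m\int(\eta_\sigma-\eta_{\sigma'})^2$. Note also that $[0,2^j/u]\cap[0,1]\subseteq H_j^+$.

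*First family.* Cut $[0,1/u)$ into $k$ equal cells. Put $\eta_\sigma=\frac34-\frac{l-\sigma_l}{4k}$ on cell $l$, and $\eta_\sigma=\frac12$ elsewhere. The divergences are $\lesssim m/(uk^2)$. They are at most $c_0k$ for $k=\lceil C(1+m/u)^{1/3}\rceil$ with $C$ large.

A separated pair has $\mathcal C^2\ge G(H_0^+)\ge1/(128k^2)$, and we may take $\beta=1/(4k)$. By (2), $D\gtrsim1/k$. The risk is thus $\gtrsim\min\{1,(u/m)^{1/3}\}$. This proves the theorem when $u<256$.

*Second family.* For $u\ge256$, let $k=\lfloor\log_2u\rfloor$ and $\delta=c\min\{1,\sqrt{u/m}\}$, with $c\le\frac14$ small. Put $\eta_\sigma=\frac12+\delta$ on $[0,1/u)$ and
$$\eta_\sigma=\tfrac12+\delta\,2^{-j/2}\big(1+\sigma_j/3\big)\quad\text{on }[2^{j-1}/u,\,2^j/u),\qquad j=1,\dots,k,$$
with $\eta_\sigma=\frac12$ elsewhere. This is nonincreasing because $\frac43<\sqrt2$. The divergences are $\lesssim m\delta^2k/u$, which is at most $c_0k$ for small $c$.

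Whenever $\sigma_j\ne\sigma_j'$, we have $\Delta(H_j^+)\ge\delta\,2^{j/2}/6$. A separated pair therefore has $\mathcal C^2\ge\delta^2k/288$, and we may take $\beta=\delta$. By (2), the risk is
$$\gtrsim\min\{1,\delta\sqrt k\}\asymp\min\Big\{1,\sqrt{u\log(2u)/m}\Big\}.$$
The two families together give the theorem. ∎
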